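# Which Nonlinear Couplings Keep Reciprocal Consensus Robust to Delays?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an undelayed consensus network with type-symmetric weights, all solutions converge, whatever continuous attraction law $f$ the agents use. Under bounded communication delays, this is known when $f(u)/u$ lies between two positive constants for small distances $u$. We ask which continuous, strictly attracting radial laws are in fact admissible. For agents in $\mathbb R^m$, $m\ge2$, we find a necessary and sufficient condition on $f$ for convergence under all bounded delays and all non-instantaneously type-symmetric weights with uniformly bounded local integrals. Under this condition, trajectories have finite length and persistently connected agents agree. Every $C^1$ law satisfies it.

A weaker condition, comparability with a Lipschitz function, is necessary and sufficient in every dimension for tolerance of small delays by networks with bounded type-symmetric weights. If it fails, seven agents with symmetric weights and an arbitrarily small constant delay can oscillate forever, with an amplitude that does not shrink with the delay. For scalar agents and nondecreasing $f$, the weaker condition already covers all bounded delays. Hence some monotone Lipschitz laws are delay-robust on the line but not in the plane.

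## I. Introduction

Many models of multi-agent coordination move each agent towards the positions reported by its neighbors, with a force that depends on the distance. When the reports arrive late, the dynamics are

$$
\dot x_i(t)=\sum_{j\ne i}a_{ij}(t)\,\varphi\big(\hat x^i_j(t)-x_i(t)\big),\qquad \varphi(z)=f(|z|)\frac z{|z|}. \tag{1}
$$

Here $x_1,\dots,x_n\in\mathbb R^m$, the weights $a_{ij}$ are nonnegative, $\hat x^i_j(t)=x_j(t-h_{ij}(t))$, and $\varphi(0)=0$. The law $f(u)=u$ gives the Laplacian flow. The laws $u^\gamma$ give finite-time protocols for $0<\gamma<1$ and degenerate $p$-Laplacian flows for $\gamma>1$.

Persistent connectivity does not by itself guarantee convergence [1]. Without delays, it is enough to add *reciprocity*, for instance the type-symmetry $a_{ij}\le Ka_{ji}$ [2], [3]. The law $f$ then plays no role: both ends of a link see the same distance, so (1) is a linear type-symmetric system with state-dependent weights [2, Corollary 1]. In the linear case, reciprocity may also be spread over time [4].

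Most criteria for delayed nonlinear algorithms rely instead on permanent or uniformly repeated connectivity [5]–[8]. Proskurnikov and Calafiore [9]–[11] showed that the reciprocity criterion, too, withstands arbitrary bounded delays. For the system (1), their nonlinear result [10, Theorem 5] requires the *sector condition*: $f(u)/u$ stays between two positive constants near zero.

With delays, the two ends of a link see different distances, so action and reaction can be very different even when the weights are equal. The sector condition bounds the ratio of the two effective gains. It is natural to ask what is really needed. To our knowledge, this question has not been studied.

**First,** we characterize the laws that tolerate all bounded delays in dimension $m\ge2$. The upper sector bound is necessary. The lower bound is not, and is replaced by a condition that prevents $f$ from dropping too abruptly. **Second,** we characterize the laws that tolerate small delays, in any dimension. **Third,** we show that for monotone laws these two kinds of tolerance coincide on the line and differ in the plane.

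Section II fixes the notation and Section III states the problem. Section IV deals with arbitrary bounded delays, and Section V with small delays and scalar agents. The proofs of the theorems are in Section VI, followed by a short conclusion.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_1,\dots,\mathbf e_m$ for the coordinate vectors, and $c^\pm=\max\{\pm c,0\}$. The following notions are taken from [2], [4], [10].

**Definition 1.** The weights are *type-symmetric* with constant $K\ge1$ if $a_{ij}(t)\le Ka_{ji}(t)$ for all $i,j,t$. They are *non-instantaneously type-symmetric* (NITS) if there are constants $K,\ell$ and an increasing sequence $t_p\to\infty$ such that

$$
A^p_{ij}\le KA^p_{ji},\qquad A^p_{ij}\le\ell,\qquad\text{where } A^p_{ij}=\int_{t_p}^{t_{p+1}}a_{ij}(t)\,dt. \tag{2}
$$

The *persistent graph* $\mathcal G_\infty$ has an arc $(j,i)$ whenever $\int_0^\infty a_{ij}\,dt=\infty$. Under (2) it is undirected.

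## III. Problem Setup. Two Classes of Laws

Two assumptions are in force throughout. The second is inherited from [10].

**Assumption 1.** The law $f$ is continuous on $[0,\infty)$, with $f(0)=0$ and $f(u)>0$ for $u>0$.

**Assumption 2.** The weights and delays are measurable, $0\le h_{ij}(t)\le\bar h<\infty$, and $\sup_t\int_t^{t+1}a_{ij}(s)\,ds<\infty$.

In particular, type-symmetric weights are NITS. A *solution* starts at some $t_*\ge0$ from a bounded Borel history on $[t_*-\bar h,t_*]$ and is locally absolutely continuous on $[t_*,\infty)$. Uniqueness is not needed.

**Definition 2.** A solution *settles* if the total impulse of all forces is finite:

$$
\sum_{i\ne j}\int_{t_*}^\infty a_{ij}(t)\,f\big(|\hat x^i_j(t)-x_i(t)|\big)\,dt<\infty. \tag{3}
$$

**Lemma 1.** A solution that settles has finite length and converges. Agents in the same component of $\mathcal G_\infty$ have the same limit.

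*Proof.* By (3), $\dot x_i\in L_1$, so the limits exist. If the limits of $x_i$ and $x_j$ differ, then $f(|\hat x^i_j-x_i|)$ has a positive limit, and (3) gives $a_{ij}\in L_1$. ∎

**Problem.** For which laws $f$ do all solutions of (1) converge, for every reciprocal network and all bounded delays? For which laws is this true when the delays are small enough?

The answers involve two conditions.

**Definition 3.** The law $f$ is *quasi-Lipschitz* if for every $R>0$ there is $L$ such that

$$
f(u)\le L\big(f(v)+|u-v|\big)\qquad\forall u,v\in[0,R]. \tag{4}
$$

It is *tempered* if, in addition, for all $M,R>0$ there is $B=B(M,R)$ such that

$$
f(u)\le Bf(v)\quad\text{whenever } 0<u\le R,\ \ |u-v|\le\min\{u/4,\,Mf(u)\}. \tag{5}
$$

**Remark 1.** Condition (4) means that $f$ is within constant factors of a Lipschitz function on $[0,R]$. Indeed, it implies that

$$
\tilde f(u)=\min_{0\le v\le R}\big(f(v)+|u-v|\big)\quad\text{satisfies}\quad \tilde f\le f\le L\tilde f, \tag{6}
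$$

and the converse is immediate. The function $\tilde f$ is 1-Lipschitz, and it is nondecreasing if $f$ is.

**Remark 2.** Taking $v=0$ in (4) gives $f(u)\le Lu$. Conversely, (5) and the bound $f(u)=O(u)$ imply (4): if $|u-v|$ exceeds the minimum in (5), then $f(u)=O(|u-v|)$. Both conditions restrict $f$ only near zero.

To interpret (5), regard $f(u)$ as a speed. The force must not collapse within the distance that an agent covers, at this speed, in time $M$.

## IV. The Criterion for Arbitrary Bounded Delays

**Theorem 1.** Let $m\ge2$. Under Assumptions 1 and 2, the following are equivalent.

1. The law $f$ is tempered.
2. For every $n$, all NITS weights and all bounded delays, every solution of (1) settles.
3. For every $n$, all symmetric weights with values in $[0,1]$ and all bounded delays, every solution of (1) converges.

The implication 1) ⇒ 2) also holds for $m=1$.

**Corollary 1.** Suppose that $f$ is continuously differentiable on some interval $[0,u_0]$, the weights are NITS, and $\mathcal G_\infty$ is connected. Then (1) establishes consensus in every dimension and for every delay bound $\bar h$.

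*Proof.* Clearly $f(u)=O(u)$, and it suffices to check (5) for small $u$. If $f'(0)>0$, then $f(u)$ is comparable with $u$, and (5) follows. If $f'(0)=0$, then $|f'|\le1/(2M)$ near zero, so $f(v)\ge f(u)/2$ in (5). ∎

### Comparison with earlier criteria

Corollary 1 covers $u^\gamma$ with $\gamma>1$ and even $e^{-1/u}$, none of which obeys the sector condition. No monotonicity is required.

Multiplying the weights by factors that lie between two positive constants preserves (2). Hence the case $f(u)=u$ of Theorem 1 gives convergence under NITS for the state-dependent gains of [10, Theorem 5] as well. It also gives $\dot x_i\in L_1$, which was left open in [9], [10].

The proof in [10] uses the fact that the effective linear weights remain NITS. Outside the sector class this can fail, and only an approximate form of reciprocity is available (Lemma 3 below).

## V. Small Delays and Scalar Agents

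**Theorem 2.** Let $m\ge1$.

(a) If $f$ is quasi-Lipschitz, then for all $n,K,R$ there is $h_0>0$ with the following property. Suppose that the weights take values in $[0,1]$ and are type-symmetric with constant $K$, and that $\bar h\le h_0$. Then every solution whose initial history lies in a set of diameter $R$ settles.

(b) If $f$ is not quasi-Lipschitz, then for every $h>0$ there is a network of seven agents, with symmetric weights in $[0,1]$ and all delays equal to $h$, that has a nonconvergent solution. The initial history is bounded independently of $h$, and one agent crosses a segment of length 2 infinitely often.

Part (b) applies to $u^\gamma$ with $0<\gamma<1$, and already to $u\ln(1+1/u)$. For $m\ge2$, Theorems 1 and 2 divide all laws into three classes.

| Law | Convergence with bounded type-symmetric weights |
|---|---|
| not quasi-Lipschitz | can fail for every positive delay |
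| quasi-Lipschitz, not tempered | holds for small delays, can fail for large ones |
| tempered | holds for all bounded delays |

For monotone laws on the line, the middle regime disappears.

**Theorem 3.** Let $m=1$ and let $f$ be nondecreasing. Then statements 2) and 3) of Theorem 1 are each equivalent to $f$ being quasi-Lipschitz.

**Example 1.** Let $f(u)$ be the measure of $[0,u]\cap\bigcup_{k\ge2}[1/k!,\,2/k!]$. This law is nondecreasing, 1-Lipschitz, and positive for $u>0$. For $v=1/k!$ and $u=5v/4$ we have $f(u)\ge v/4=u-v$, whereas $f(v)=o(v)$ as $k\to\infty$. So (5) fails with $M=1$. This law tolerates all bounded delays on the line, but not in the plane.

## VI. Technical Proofs

### A. A minimum principle and approximate reciprocity

Along with (1), consider systems with locally summable forces $F_{ij}$ and inputs $e_i$:

$$
\dot x_i=\sum_{j\ne i}F_{ij}+e_i,\qquad F_{ij}=b_{ij}(t)(\hat x^i_j-x_i),\qquad b_{ij}\ge0. \tag{7}
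$$

The following principle is standard.

**Lemma 2.** Let (7) hold for $t\ge s$, and let $\eta\in\mathbb R^m$. If $\eta\cdot x_i\ge\lambda$ on $[s-\bar h,s]$ for all $i$, then

$$
\eta\cdot x_i(t)\ge\lambda-\sum_j\int_s^t(\eta\cdot e_j)^-\,d\tau\qquad\forall i,\ \forall t\ge s.
$$

*Proof.* The function $\nu(t)=\min\{\lambda,\min_i\min_{[s,t]}\eta\cdot x_i\}$ is locally absolutely continuous. At almost every $t$ with $\dot\nu(t)<0$, some agent has $\eta\cdot x_i(t)=\nu(t)$, and hence $\eta\cdot\dot x_i(t)=\dot\nu(t)$. For this agent all $\eta\cdot F_{ij}(t)\ge0$. Thus $\dot\nu\ge-\sum_j(\eta\cdot e_j)^-$. ∎

In particular, a solution of (1) stays in the closed convex hull of its initial history.

Given NITS weights and a solution, we thin out the sequence $(t_p)$. Start at a term not less than $t_*$, and repeatedly pass to the first later term at distance at least $\bar h$. By Assumption 2, (2) remains valid with a larger $\ell$. From now on, the *blocks* $J_p=[t_p,t_{p+1}]$ have length at least $\bar h$. The forces on $J_p$ then depend only on the positions on $J_{p-1}\cup J_p$.

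For $p\ge1$, put $\Phi^p_{ij}=\int_{J_p}|F_{ij}|\,dt$. Let $o^p_i$ be the diameter of the set $x_i(J_{p-1}\cup J_p)$, and let $d^p_{ij}$ be the distance between these sets for agents $i$ and $j$.

**Lemma 3.** Let $f$ be tempered and let (2) hold. Let $x_i$ be any continuous functions with values in a set of diameter at most $R$, and put $F_{ij}=a_{ij}\varphi(\hat x^i_j-x_i)$. For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon,f,R,K,\ell$, such that

$$
d^p_{ij}\ge\varepsilon(o^p_i+o^p_j)\quad\Longrightarrow\quad \Phi^p_{ij}\le C_\varepsilon\Phi^p_{ji}+\varepsilon(o^p_i+o^p_j). \tag{8}
$$

*Proof.* Write $d=d^p_{ij}$ and $o=o^p_i+o^p_j$. The distances $|x_i(s)-x_j(t)|$, for $s,t\in J_{p-1}\cup J_p$, fill a compact interval $I\subseteq[d,d+o]$. Let $f$ attain its maximum over $I$ at $u$. If $\ell f(u)\le\varepsilon o$, then $\Phi^p_{ij}\le\varepsilon o$ and we are done.

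Otherwise $o\le M_0f(u)$ with $M_0=\ell/\varepsilon$. Join $u$ to an arbitrary $v\in I$ by $k=\lceil4/\varepsilon\rceil$ equal steps $u=u_0,\dots,u_k=v$. Each step is at most $\min\{d/4,o\}$. If $o\le M_rf(u_r)$, then (5) gives $f(u_r)\le B(M_r,R)f(u_{r+1})$. Hence $o\le M_{r+1}f(u_{r+1})$ with $M_{r+1}=M_rB(M_r,R)$.

After $k$ steps we obtain $f(u)\le(M_k/M_0)\min_If$. By (2), $\Phi^p_{ij}\le K(M_k/M_0)\Phi^p_{ji}$. ∎

### B. The key estimate

Fix $m$, a number $\ell'$ and a function $\varepsilon\mapsto C_\varepsilon$. A *process* on the blocks $J_0,\dots,J_P$ is a continuous trajectory that satisfies (7), (8) and $\int_{J_p}b_{ij}\,dt\le\ell'$ on the blocks with $p\ge1$. The block $J_0$ serves as its history.

The class of processes is closed under three operations:

- rescaling the positions and inputs;
- restricting to consecutive blocks;
- passing to a subgroup of agents, with the forces from the other agents moved into the inputs.

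The next lemma bounds the internal forces of a process. It also says that a group confined to a small set cannot resist a sustained one-sided pull. The two statements have to be proved together. The induction over subgroups is modeled on the proof in [10] that evolutionary matrices have uniformly positive diagonals.

**Lemma 4.** For every $n$ and $\kappa\in(0,1]$ there is $\Gamma(n,\kappa)$ with the following property. Let a process with at most $n$ agents stay in a set of diameter $\rho$. Let $e_i=g_i+w_i$, where $\xi\cdot g_i\ge\kappa|g_i|$ for a fixed unit vector $\xi$. Then, with norms in $L_1[t_1,t_{P+1}]$,

$$
\sum_{i\ne j}\|F_{ij}\|+\sum_i\|g_i\|\le\Gamma(n,\kappa)\Big(\rho+\sum_i\|w_i\|\Big). \tag{9}
$$

*Proof.* For $n=1$, integrating $\xi\cdot\dot x_1$ gives $\kappa\|g_1\|\le\rho+\|w_1\|$. Let $n\ge2$, and assume the lemma for fewer agents and all $\kappa$. Constants denoted by $C$ never depend on the process. Put

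$$
X_p=\bigcup_ix_i(J_p),\qquad D_p=\operatorname{diam}X_p,\qquad \Delta_p=\sum_i\int_{t_1}^{t_{p+1}}|w_i|\,dt.
$$

Call $Q_p=\sum_{i\ne j}\Phi^p_{ij}+\sum_i\int_{J_p}|g_i|\,dt$ the *activity* of $J_p$. Since $X_{p-1}$ meets $X_p$, we have $\Phi^p_{ij}\le\ell'(D_{p-1}+D_p)$. Integrating $\xi\cdot\dot x_i$ over $J_p$ then gives

$$
Q_p\le C(D_{p-1}+D_p+\Delta_p-\Delta_{p-1}). \tag{10}
$$

**Step 1: a monotone quantity.** Choose a set $H_0$ of $mn^2$ vectors within distance $\kappa/4$ of $\xi$, any $m$ of which are linearly independent. By compactness, there is $\gamma\in(0,\kappa/4]$ such that, for each $z\ne0$, at most $m-1$ vectors $\eta\in H_0$ satisfy $|\eta\cdot z|<\gamma|z|$. Hence, for any points $c_1,\dots,c_n$, some $\eta\in H_0$ satisfies

$$
|\eta\cdot(c_i-c_j)|\ge\gamma|c_i-c_j|\qquad\forall i,j. \tag{11}
$$

Let $H$ consist of the vectors $\eta$ and $\eta\pm\gamma\mathbf e_l$, for $\eta\in H_0$ and $1\le l\le m$. Every $\eta\in H$ has $|\eta|\le2$ and $\eta\cdot g_i\ge\kappa|g_i|/2$.

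Put $\lambda_p(\eta)=\min_{x\in X_p}\eta\cdot x$. By Lemma 2, each term of

$$
W_p=\Delta_p+\sum_{\eta\in H}\big(\lambda_p(\eta)+2\Delta_p\big)
$$

is nondecreasing in $p$. Moreover, $W_P-W_0\le C(\rho+\Delta_P)$.

**Step 2: epochs.** Let $\delta\in(0,1]$ be a constant, to be fixed at the end. We divide the blocks $J_1,\dots,J_P$ into epochs. If an epoch starts at $J_p$, the next one starts at $J_q$, where $q>p$ is the first index such that

$$
D_q\ge2D_p\qquad\text{or}\qquad W_q-W_{p-1}\ge\delta D_p. \tag{12}
$$

If there is no such index, the epoch is the last one and we put $q=P+1$. Call $D_p$ the *size* of the epoch.

The epochs ended by the second inequality in (12) have total size at most $2(W_P-W_0)/\delta$. The last epoch has size at most $\rho$. After each of the remaining epochs the size at least doubles, so a run of such epochs has total size at most that of the epoch following it. Thus the sum of all sizes is at most $C\delta^{-1}(\rho+\Delta_P)$.

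By (10), a bound of the same form holds for the total activity of the first blocks of all epochs. It remains to choose $\delta$ so that, in every epoch,

$$
Q_{p+1}+\dots+Q_{q-1}\le CD_p. \tag{13}
$$

We may assume $q\ge p+2$. Then $D_p>0$, and we rescale so that $D_p=1$. All blocks of the epoch now have diameter at most 2, and $W_{q-1}-W_{p-1}<\delta$. In particular, $\Delta_{q-1}-\Delta_{p-1}<\delta$, and each single term on the left of (13) is at most $C$.

**Step 3: a corner of the configuration.** For $\eta\in H$, define the *height* of a point by

$$
y^\eta(x)=\eta\cdot x-\lambda_{p-1}(\eta)+3\delta.
$$

On each of the sets $X_{p-1},\dots,X_{q-1}$, the minimal height lies in $[\delta,4\delta]$. During the epoch, the height $y_i$ of agent $i$ therefore obeys $\dot y_i\ge-y_i\sum_jb_{ij}-2|w_i|$. With $\theta=e^{-n\ell'}$, this gives

$$
y_i(t')\ge\theta y_i(t)-2\delta\quad\text{for }t\le t'\text{ in the same block of the epoch.} \tag{14}
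$$

Consequently, at the start of each block of the epoch,

$$
\min_iy^\eta(x_i)\le6\delta/\theta\qquad\forall\eta\in H. \tag{15}
$$

Now fix $\eta\in H_0$ satisfying (11) for $c_i=x_i(t_p)$, and let $c$ be the point $c_i$ that minimizes $\eta\cdot c_i$. By (11), it also minimizes $(\eta\pm\gamma\mathbf e_l)\cdot c_i$ for every $l$. By (15), every point $x$ visited during the epoch satisfies $(\eta\pm\gamma\mathbf e_l)\cdot(x-c)\ge-6\delta/\theta$. Since $y^\eta(c)\ge0$ and $y^\eta(x)\ge\delta$, we obtain

$$
|x-c|\le C_1y^\eta(x),\qquad C_1=\sqrt m\,(1+6/\theta)/\gamma. \tag{16}
$$

From now on, heights refer to this $\eta$. Some point of $X_p$ is at distance at least $1/2$ from $c$. If $\delta\le\theta/(8C_1)$, then (14) and (16) show that some agent has height at least $a_0=\theta/(4C_1)$ at time $t_{p+1}$.

**Step 4: induction on the number of low agents.** We prove the following statement for $k=0,\dots,n-1$.

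$(\mathrm P_k)$ *For every $a\in(0,1]$ there are $\delta_k(a)>0$ and $N_k(a)<\infty$, independent of the process, with this property. If $\delta\le\delta_k(a)$ and at least $n-k$ agents have height at least $a$ at a time $t_s$, where $p<s\le q$, then $Q_s+\dots+Q_{q-1}\le N_k(a)$.*

For $k=0$ and $\delta<\theta a/6$, inequality (15) forces $s=q$, so the sum is empty.

Let $k\ge1$ and $s<q$. Let $T$ be a set of $n-k$ agents with height at least $a$ at $t_s$, and let $S$ be the set of the other $k$ agents. Put $a_1=\theta^2a/4$, and let $0<a_2\le\min\{a_1/2,1/C_1\}$ be chosen later. In this step, $C$ may depend on $a$, but not on $a_2$, $\delta$ or $\varepsilon$.

Let $s'\ge s$ be the index of the first block of the epoch during which an agent of $S$ has height at least $a_2$, or an agent of $T$ has height at most $a_1$. Put $s'=q$ if there is no such block.

Consider the blocks $J_{s+1},\dots,J_{s'-1}$, with history $J_s$. Write their total activity as

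$$
Q=Q_S+Q_T+\alpha+\beta.
$$

Here $\alpha$ is the total impulse of the forces exerted by $T$ on $S$, and $\beta$ is that of the forces exerted by $S$ on $T$. The terms $Q_S$ and $Q_T$ collect the internal forces and the inputs $g_i$ of the two groups. All four terms vanish if $s'\le s+1$.

*The group $S$.* By (16), it stays within distance $C_1a_2$ of $c$. Each force exerted on it by $T$ is a nonnegative multiple of a vector $z$ with $|z|\le4$ and $\eta\cdot z\ge a_1/2$. These forces and the inputs $g_i$ thus lie in the convex cone

$$
\{z:\ (\eta/|\eta|)\cdot z\ge\kappa'|z|\},\qquad\kappa'=\min\{a_1/16,\kappa/4\}.
$$

The norm of a sum of vectors from this cone is at least $\kappa'$ times the sum of their norms. The lemma for the group $S$ and the constant $\kappa'$ therefore gives

$$
Q_S+\alpha\le C(a_2+\delta). \tag{17}
$$

*The group $T$.* It stays within distance 3 of $c$. Include the forces from $S$ in the inputs $w_i$. The lemma for $T$ gives $Q_T\le\Gamma(n-1,\kappa)(6+\delta+\beta)$, and hence

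$$
Q\le C(1+\beta). \tag{18}
$$

*The links between the groups.* On each block $J_r$ under consideration, $d^r_{ij}\ge a_1/4$ and $o^r_i+o^r_j\le8$ for $i\in T$, $j\in S$. So (8) applies whenever $\varepsilon\le a_1/32$. The total length of the trajectories on these blocks is at most $Q+\delta$, so $\sum_r\sum_io^r_i\le2n+2(Q+\delta)$. Summing (8) and using (17), (18), we get

$$
\beta\le C\,C_\varepsilon(a_2+\delta)+C\varepsilon(1+\beta).
$$

First choose $\varepsilon$ so that $C\varepsilon\le\theta a/32$. Then choose $a_2$ and the bound on $\delta$ so that the first term is at most $\theta a/32$. It follows that $\beta\le\theta a/8$ and, by (18), $Q\le C$.

If $s'=q$, we are done. Suppose that $s'<q$. By (14), the heights in $T$ are at least $\theta a-2\delta$ on $J_s$. By Lemma 2 applied to $T$, up to time $t_{s'}$ they are at least

$$
\theta a-2\delta-2(\delta+\beta)\ge\theta a/2
$$

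for small $\delta$. By (14) again, on $J_{s'}$ they are at least $\theta^2a/2-2\delta>a_1$.

Hence it is an agent of $S$ that has height at least $a_2$ during $J_{s'}$. If $\delta\le\theta a_2/4$, then at least $n-k+1$ agents have height at least $\theta a_2/2$ at time $t_{s'+1}$. Require also $\delta\le\delta_{k-1}(\theta a_2/2)$. Then $(\mathrm P_{k-1})$ bounds the activity after $J_{s'}$. Adding $Q$, $Q_s$ and $Q_{s'}$ proves $(\mathrm P_k)$.

Finally, fix $\delta=\min\{\theta/(8C_1),\delta_{n-1}(a_0)\}$. Step 3 and $(\mathrm P_{n-1})$ with $s=p+1$ give (13). ∎

### C. Sufficiency in Theorems 1 and 2

*Theorem 1, 1) ⇒ 2).* The solution stays in a set of some diameter $R$, and $f(u)\le Lu$ on $[0,R]$. It therefore satisfies (7) with $e_i=0$ and $b_{ij}\le La_{ij}$. By Lemma 3 it is a process on $J_0,\dots,J_P$ for every $P$. Lemma 4 bounds its total impulse independently of $P$, which gives (3). The implication 2) ⇒ 3) is Lemma 1. ∎

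*Theorem 2(a).* Take $\tilde f$ from (6). The map $\tilde\varphi(z)=\tilde f(|z|)z/|z|$ is 3-Lipschitz on the ball $|z|\le R$. Along the given solution, the forces equal $\tilde a_{ij}\tilde\varphi(\hat x^i_j-x_i)$, where $a_{ij}\le\tilde a_{ij}\le La_{ij}$. For $t\ge t_*+\bar h$, write them as

$$
b_{ij}(x_j-x_i)+w_{ij},\qquad |w_{ij}(t)|\le3L\int_{t-\bar h}^t|\dot x_j|\,d\tau.
$$

Here $b_{ij}=\tilde a_{ij}\tilde f(|x_j-x_i|)/|x_j-x_i|$, with $b_{ij}=0$ if $x_i=x_j$. These weights satisfy $b_{ij}\le L$ and $b_{ij}\le LKb_{ji}$.

Let $\bar h\le1$ and $t_p=t_*+p$. Apply Lemma 3 with the linear law, the weights $b_{ij}$ and zero delays. It shows that $x$ is a process with inputs $w_i=\sum_jw_{ij}$, and with constants independent of $\bar h$.

Let $\Lambda_0$ and $\Lambda$ be the total lengths of the trajectories on $J_0$ and on $[t_1,t_{P+1}]$. With $E=\sum_{i\ne j}\|w_{ij}\|$ and $\Gamma=\Gamma(n,1)$, Lemma 4 and Fubini's theorem give

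$$
\Lambda\le\Gamma R+(\Gamma+1)E,\qquad E\le3Ln\bar h(\Lambda+\Lambda_0).
$$

If $6Ln(\Gamma+1)\bar h\le1$, then $\Lambda$ and $E$ are bounded independently of $P$. By (9), so is the total impulse. ∎

### D. Necessity in Theorems 1 and 2

As in the counterexamples of [1] and [4, Proposition 3], one agent will shuttle between two nearly immobile ends. Here the weights have to be symmetric, so each end is a small group of agents that uses delays to cancel most of the reaction. Summable errors in such a construction can be absorbed by extra agents.

**Lemma 5.** Consider (1) with symmetric weights in $[0,1]$ and additive inputs $e_i\in L_1$ such that $e_i(t)\to0$. Let $x$ be a bounded solution, and let $h>0$. One can add $m+1$ agents, joined to the old ones by symmetric links with weights in $[0,1]$ and delay $h$, so that the enlarged system *without inputs* has a solution in which the old agents follow $x$ from some starting time on.

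*Proof.* Place the new agents at the vertices of a simplex. Make it so large that all values of $x$ stay well inside it when each vertex is moved by at most 1.

Let $\nu_0,\dots,\nu_m$ be the unit vectors from $x_i(t)$ to the positions of the new agents at time $t-h$. Their linear relations form a line spanned by a positive vector. Hence there is a unique representation $e_i(t)=\sum_l\alpha_l\nu_l$ with $\min_l\alpha_l=0$. It depends continuously on the data, and $\alpha_l\le C|e_i(t)|$.

Give the link between $i$ and the $l$th new agent the weight $\alpha_l$ divided by the value of $f$ at the corresponding distance. The new forces on agent $i$ then sum to $e_i$. The equations of the new agents are solved on successive intervals of length $h$ by Carathéodory's theorem. Their speeds and the new weights are at most $C\sum_i|e_i|$. If we start late enough, the new agents move by less than 1 and the weights do not exceed 1. ∎

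Both constructions use a *shuttle* $x_0$ on the first coordinate axis and two groups of agents near the points $\pm3$ of this axis. The groups act alternately, in stages numbered by large integers $k$. We describe a stage in which the right group pulls the shuttle from $[-2,-1]$ into $[1,2]$; the other stages are mirror images. Links that are not mentioned have zero weight. By Lemma 5, it suffices to use inputs whose $L_1$ and supremum norms in stage $k$ are $O(2^{-k})$.

*Proof of Theorem 2(b).* It is enough to work on a line. Since (4) fails, there are bounded sequences $u_k>0$ and $v_k\ge0$ with

$$
f(v_k)+|u_k-v_k|\le2^{-k}f(u_k). \tag{19}
$$

Both tend to zero by Assumption 1. Passing to a subsequence, we may assume $u_k,v_k\le2^{-k}$. We omit the index $k$.

The right group consists of an *anchor*, held at the point 3 by its input, and a *runner*. The runner's motion has period $2h$. In each period it rests at $3-v$ during $[0,h/2]$ and at $3-u$ during $[h,3h/2]$. In between, its input moves it at constant speed.

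During $[h,3h/2]$, the anchor–runner link has weight 1, and the runner–shuttle link has weight

$$
\frac{f(u)}{f\big(3-u-x_0(t-h)\big)},
$$

which is at most 1 for large $k$. The two forces on the runner cancel. The anchor sees the runner at $3-v$, so an input of magnitude $f(v)$ holds it in place.

The distances on the runner–shuttle link lie in $[1/2,5]$. Thus the shuttle advances in each period by an amount comparable with $hf(u)$, and the stage needs $O(1/f(u))$ periods. The inputs in one period have $L_1$ norm $2|u-v|+hf(v)/2$. By (19), their total over the stage is $O(2^{-k})$. Moving the runner to its starting point, in unit time before the stage, also costs $O(2^{-k})$.

We have used five agents, and Lemma 5 adds two. ∎

*Theorem 1, 3) ⇒ 1).* By Theorem 2(b), we may assume that $f$ is quasi-Lipschitz, with constant $L$ on $[0,2]$. Suppose that (5) fails for some $M,R$. As above, we find $0<u_k\le2^{-k}$ and $v_k$ such that

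$$
|u_k-v_k|\le\min\{u_k/4,Mf(u_k)\},\qquad f(v_k)\le2^{-k}f(u_k).
$$

We work in a plane and again omit $k$. Fix $N\ge16$ with $16LM\tan(\pi/N)\le1$, and put

$$
r=\min\{u,4Mf(u)\},\qquad\sigma=2r\tan(\pi/N).
$$

Then $|u-v|\le r/4$ and $\sigma\le\min\{r/2,f(u)/(2L)\}$. By (4),

$$
f\ge f(u)/(2L)\quad\text{on }[u,u+\sigma]. \tag{20}
$$

Take a regular $N$-gon with inradius $r$, side $\sigma$ and consecutive vertices $P_0=(3,0)$, $P_1=(3-\sigma,0)$, $P_2,\dots,P_N=P_0$. A runner goes around it at constant speed, one side per unit of time. For $l=1,\dots,N-1$, an anchor is held by its input at

$$
c_l=P_{l+1}+u\,(P_{l+1}-P_l)/\sigma,
$$

on the continuation of the side $P_lP_{l+1}$. Each stage begins with inputs that put these agents in place and drive the runner once around the polygon. This costs $O(2^{-k})$.

*Some point of the runner's path is at distance exactly $v$ from $c_l$.* Indeed, $c_l$ lies outside the polygon, and its distance $d$ from the center satisfies

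$$
u\le d=\sqrt{(u+\sigma/2)^2+r^2}\le u+\frac\sigma2+\frac{r^2}{2u}\le u+\frac{3r}4.
$$

The line through $c_l$ and the center meets the path at two points. Their distances from $c_l$ are at most $d-r\le u-r/4$ and at least $d+r\ge u+r$. The claim follows by continuity.

While the runner is on the side $P_lP_{l+1}$, $l\ge1$, link it to anchor $l$ with weight $\sigma/f(|c_l-x|)$, where $x$ is the runner's position. This produces exactly the prescribed velocity. By (20), the weight is at most $2L\sigma/f(u)\le1$. The runner uses no delay. The anchor's delay points to the last instant at which the runner was at distance $v$ from it, and so is at most $N$. The input that holds the anchor has magnitude at most

$$
2L\sigma f(v)/f(u)\le2L\sigma\,2^{-k}.
$$

On the side $P_0P_1$, link the runner to the shuttle, without delay, with weight $\sigma/f(|x-x_0|)$. This is at most 1 for large $k$, and each of the two agents moves by $\sigma$ towards the other.

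Every lap thus advances the shuttle by $\sigma$ and costs at most $2LN\sigma2^{-k}$. The whole stage costs $O(2^{-k})$. Lemma 5 with $h=1$ now gives a nonconvergent solution with symmetric weights in $[0,1]$ and delays at most $N$. This contradicts 3). ∎

### E. Proof of Theorem 3

By Theorem 2(b) and Lemma 1, it remains to show that solutions settle when $f$ is nondecreasing and quasi-Lipschitz. We adapt the ordering method of [2], [3], sorting the agents by their minima over blocks.

The solution stays in a bounded interval $[\lambda_-,\lambda_+]$. By Remark 1, we may absorb the factor $f/\tilde f$ into the weights. This preserves both the forces and the NITS property. So assume that $\varphi$ is odd, nondecreasing and 1-Lipschitz on the relevant range. For $\lambda\in[\lambda_-,\lambda_+]$, let $\mu_p(\lambda)$ be the measure of $\bigcup_ix_i(J_p)\cap(-\infty,\lambda]$.

**Step 1: forces below a level.** Fix $\lambda$ and $p\ge1$. Put $u_i=\min\{x_i,\lambda\}$ and $\mu=\mu_{p-1}(\lambda)+\mu_p(\lambda)$. Each $u_i$ oscillates by at most $\mu$ on $J_{p-1}\cup J_p$. We claim that

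$$
\int_{J_p}a_{ij}\,|\varphi(\hat u^i_j-u_i)|\,dt\le C\mu\qquad\forall i\ne j. \tag{21}
$$

Almost everywhere, $\dot u_i\ge\sum_ja_{ij}\varphi(\hat u^i_j-u_i)$. Where $x_i<\lambda$, this follows from monotonicity. Where $x_i\ge\lambda$, the left side vanishes and the right side is nonpositive.

Number the agents so that the values $c_i=u_i(t_p)$ are nondecreasing, and put

$$
U_i=\sum_{j>i}A^p_{ij}\varphi(c_j-c_i),\qquad V_i=\sum_{j<i}A^p_{ij}\varphi(c_i-c_j).
$$

On $J_p$ we have $|\varphi(\hat u^i_j-u_i)-\varphi(c_j-c_i)|\le2\mu$. Integrating the differential inequality gives $U_i-V_i\le(1+2n\ell)\mu$, while (2) gives $V_i\le K\sum_{j<i}U_j$. By induction on $i$, all $U_i$ and $V_i$ are at most $C\mu$. This proves (21).

**Step 2: descending to a level.** The excess $\omega_i=(x_i-\lambda)^+=x_i-u_i$ satisfies

$$
\dot\omega_i\ge-\sum_ja_{ij}\big(\omega_i+|\varphi(\hat u^i_j-u_i)|\big),
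$$

by monotonicity and the Lipschitz bound. Hence (21) yields

$$
(x_i(s)-\lambda)^+\le C\big[(x_i(t)-\lambda)^++\mu_{p-1}(\lambda)+\mu_p(\lambda)\big]\quad\text{for }s\le t\text{ in }J_p. \tag{22}
$$

**Step 3: induction on the rank.** Let $z^p_1\le\dots\le z^p_n$ be the sorted numbers $\min_{J_p}x_i$. Put $z^p_{n+1}=\lambda_+$ and $G^p_k=\mu_p(z^p_k)$. We show that $\sum_pG^p_k<\infty$ for $k=1,\dots,n+1$. Clearly $G^p_1=0$. Assume the claim for some $k\le n$.

Suppose that $z^p_k<z^{p-1}_k$. At least $k$ agents have minimum at most $z^p_k$ on $J_p$, and at least $n-k+1$ have minimum at least $z^{p-1}_k$ on $J_{p-1}$. Some agent has both properties. Apply (22) to it, with $\lambda=z^p_k$, $s=t_p$, and $t$ a point of minimum. This gives

$$
z^{p-1}_k-z^p_k\le C(G^{p-1}_k+G^p_k).
$$

The bounded sequence $(z^p_k)_p$ thus has summable decreases, and therefore bounded variation.

Now let $p\ge1$ and $\zeta=G^p_{k+1}-G^p_k>0$. Then $z^p_{k+1}\ge z^p_k+\zeta$. During $J_p$, only the $k$ agents with the lowest minima visit the interval $(z^p_k,z^p_{k+1})$, so one of them reaches the level $z^p_k+\zeta$. The other $n-k$ agents stay at or above this level.

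Among these $n-k+1$ agents, one has minimum at most $z^{p+1}_k$ on $J_{p+1}$. Apply (22) to it on $J_{p+1}$ and then on $J_p$, with $\lambda=z^{p+1}_k$. Since each $\mu_r$ is 1-Lipschitz, we obtain

$$
\zeta\le|z^{p+1}_k-z^p_k|+C\sum_{r=p-1}^{p+1}\big(G^r_k+|z^{p+1}_k-z^r_k|\big).
$$

The right side is summable in $p$, which completes the induction.

For $k=n+1$ we get $\sum_p\mu_p(\lambda_+)<\infty$. Summing (21) with $\lambda=\lambda_+$ proves (3). ∎

## VII. Conclusion

Without delays, type-symmetry guarantees convergence for every attraction law satisfying Assumption 1. With delays, the behavior of the law near zero decides the outcome. For bounded type-symmetric weights, small delays are tolerated exactly by the quasi-Lipschitz laws. In dimension two and higher, all bounded delays are tolerated exactly by the tempered laws, which include all $C^1$ laws. On the line, a monotone law tolerates either all bounded delays or no positive delay.

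One case is not settled here: arbitrary bounded delays for scalar agents with a nonmonotone law. There we have shown that being tempered is sufficient and being quasi-Lipschitz is necessary, but we do not know the exact condition.
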